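# A Short Convergence Proof for the Alternating Direction Method in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shroff showed that the alternating direction method of multipliers, with inexact subproblem solves, reaches accuracy $\epsilon$ on a linear program in $2\gamma^2\log(2D_0/\epsilon)$ iterations, where $\gamma$ is an explicit multiple of a Hoffman constant. We give a proof of about one page that uses elementary linear algebra and the inequality defining that constant. The linear solve exchanges two orthogonal components of the primal and dual errors, so progress is measured by the theorem of Pythagoras. No conjugate functions, subdifferentials, proximal operators or auxiliary dual programs are needed. The proof gives a slightly smaller constant. A separate argument addresses a discrepancy between the subproblem tolerance printed in the original theorem and the one used in its proof.

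## 1 Introduction

This paper concerns the rate at which the alternating direction method of multipliers (ADMM) solves the linear program (LP)

$$\min_{x\in\mathbb R^n}\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x_i\ge0,\ i\in[n_b],\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $[n_b]=\{1,\dots,n_b\}$. We assume throughout that (1) has an optimal solution. ADMM suits large sparse instances because its iterations are cheap. However, an LP is not strongly convex, so the usual arguments for a linear rate do not apply.

Eckstein and Bertsekas [1] proved a global linear rate for a splitting with $mn$ variables, and Boley [2] analyzed local convergence through a matrix recurrence. Wang and Shroff [3] separated the equations of (1) from its sign constraints. Their Theorem 1, the subject of this paper, gives an explicit global rate that tolerates inexact solves. Its proof combines the Douglas–Rachford form of ADMM [4] with Hoffman's bound [5].

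Later analyses work in more general frameworks. Applegate et al. [6] use sharpness of a normalized duality gap to study restarted methods. Lu and Yang [7] and Ding, Lu and Yang [8] give concise last-iterate arguments from a proximal point formulation and metric subregularity. Peña et al. [9] and van Treek et al. [10] apply Hoffman's bound to each affine piece of an averaged operator. Baicev et al. [11] combine a proximal point formulation with sharpness of the fixed-point residual. These routes first place the algorithm in an abstract class and then verify a regularity condition. They lead to constants other than that of [3].

Here we work directly with the primal and dual iterates. The contributions are as follows. (i) We prove the theorem of [3] from two linear equations satisfied by each exact step, without any operator splitting theory. (ii) We replace the factor $1+\rho$ in its constant by $\max\{1,\rho\}$, where $\rho$ is the penalty parameter. (iii) The theorem is printed in [3] with tolerance $\epsilon^2/(8K^2)$ but proved with $\epsilon^2/(8\rho K^2)$. We show that the printed version can fail for large $\epsilon$, and that it holds for every $\rho$ when $\epsilon\le\min\{1,D_0\}$. The proof of (i) and (ii) does not depend on (iii).

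## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The projection onto a closed convex set $\mathcal S$ is $[\,\cdot\,]_{\mathcal S}$, and $[\,\cdot\,]_+$ is the positive part. Put $V_i=[0,\infty)$ for $i\le n_b$ and $V_i=\mathbb R$ otherwise. Logarithms are natural.

### 2.2 The Existing Analysis

We keep the outline of [3]: obtain a descent inequality, combine it with Hoffman's bound, and compare the inexact run with the exact one. The residual formulas behind our Lemma 2 also come from [3], and we derive them afresh. Table 1 shows what is removed.

**Table 1: Ingredients of the two proofs**

| Task | In [3] | Here |
|---|---|---|
| Descent | Conjugates, reduction to Douglas–Rachford, firm nonexpansiveness (Appendix A) | Pythagoras and a sign check |
| Duality gap | Strong duality for a perturbed pair of LPs (Appendix C) | One substitution |
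| Passing between fixed points and LP solutions | Subdifferential calculus for two proximal maps (Appendices D, E) | Not needed |
| Inexact solves | Two auxiliary primal–dual pairs of convex programs (Lemma 8) | Expansion of a quadratic |

Exchanging the subspace components of a primal–dual pair is the idea behind Spingarn's partial inverse [12], whose relation to Douglas–Rachford splitting is explained in [4]. We use the idea but none of that theory. Our measure of error is, up to scaling, the standard ADMM Lyapunov function [13].

## 3 The Splitting Method in ADMM

Following [3], introduce a copy $y$ of $x$. The constraints of (1) become $A_1x+A_2y=\bar b$ and $y_i\in V_i$, where

$$A_1=\begin{bmatrix}A\\ I\end{bmatrix},\qquad A_2=\begin{bmatrix}0\\-I\end{bmatrix},\qquad \bar b=\begin{bmatrix}b\\0\end{bmatrix}.$$

Let $z=(z_x;z_y)\in\mathbb R^{m+n}$ be the multiplier and fix $\rho>0$. A *state* is a pair $w=(u,z)$ with $u=-\rho A_2y=(0;\rho y)$. Its norm is given by $\|w\|^2=\|u\|^2+\|z\|^2$, and its *sum* is $p(w)=u+z$. Each state defines a quadratic

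$$F_w(x)=c^Tx+z^TA_1x+\frac\rho2\|A_1x+A_2y-\bar b\|^2.\tag{2}$$

> **Algorithm 1** Inexact ADMM of [3]
>
> For $k=0,1,\dots$, with $w^k=(-\rho A_2y^k,\,z^k)$:
>
> 1. Find $x^{k+1}$ with $F_{w^k}(x^{k+1})-\min F_{w^k}\le\epsilon_k$.
> 2. Set $y_i^{k+1}=[x_i^{k+1}+z^k_{y,i}/\rho]_{V_i}$ for each $i$.
> 3. Set $z^{k+1}=z^k+\rho(A_1x^{k+1}+A_2y^{k+1}-\bar b)$.

Since $A_1$ is injective, $F_w$ has a unique minimizer $x=x(w)$, which is affine in $w$. This minimizer and its *residual* $r=r(w)$ are determined by

$$u+r=\rho(A_1x-\bar b),\qquad A_1^T(z+r)=-c.\tag{3}$$

The first equation defines $r$, and the second says that $\nabla F_w(x)=0$.

Call a state *complementary* if $u^Tz=0$ and

$$y_i\ge0,\ z_{y,i}\le0\quad(i\le n_b),\qquad z_{y,i}=0\quad(i>n_b).\tag{4}$$

With $t=\rho x_i^{k+1}+z^k_{y,i}$, steps 2 and 3 set $(\rho y_i^{k+1},z_{y,i}^{k+1})$ to $(\max\{t,0\},\min\{t,0\})$ if $i\le n_b$, and to $(t,0)$ otherwise. Thus every iteration produces a complementary state. We take $w^0$ to be complementary as well, for example $w^0=0$. This convention is implicit in [3], which leaves $y^0$ unspecified and uses these conditions at every iterate.

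Let $\Phi w$ be the state obtained from $w$ by one exact iteration. Step 3 and (3) give

$$p(w^{k+1})=z^k+\rho(A_1x^{k+1}-\bar b),\qquad p(\Phi w)=u+z+r(w).\tag{5}$$

## 4 Convergence Analysis

We first describe the optimal set, then state one lemma on the progress of an iteration and one on the size of its residual. The proofs are in Appendices A–C.

By the LP duality theorem, the optimal primal–dual triples $(x,y,z)$ form the nonempty polyhedron $\mathcal S^*$ given by (4) and

$$A_1x+A_2y-\bar b=0,\qquad A_1^Tz+c=0,\qquad c^Tx+\bar b^Tz=0.\tag{6}$$

Hoffman's bound [5] states that each nonempty polyhedron $\mathcal S=\{v:Ev=t,\ Cv\le h\}$ admits a finite $\theta$ such that

$$\operatorname{dist}(v,\mathcal S)\le\theta\,\|(Ev-t;\ [Cv-h]_+)\|\quad\text{for all }v.\tag{7}$$

From now on $\theta$ denotes this constant for the system (4), (6). It is the $\theta_{S^*}$ in the statement of [3].

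Let $\mathcal W^*$ be the polyhedron of states of optimal triples, and put $d(w)=\operatorname{dist}(w,\mathcal W^*)$. An optimal triple satisfies (3) with $r=0$, and it has $u^Tz=\rho(A_1x-\bar b)^Tz=-\rho(c^Tx+\bar b^Tz)=0$. Hence *optimal states are complementary and have zero residual.*

**Lemma 1.** (One iteration)

*(i) All states $w,w'$ satisfy*
$$\|p(\Phi w)-p(\Phi w')\|^2+\|r(w)-r(w')\|^2=\|w-w'\|^2.$$

*(ii) Complementary states satisfy $\|w-w'\|\le\|p(w)-p(w')\|$.*

*(iii) The iterates satisfy $\|w^{k+1}-\Phi w^k\|\le\rho\|A_1(x^{k+1}-x(w^k))\|\le\sqrt{2\rho\epsilon_k}$.*

By (i) and (ii), $\Phi$ does not increase distances. Now take $w'$ to be the optimal state nearest to $w$. Then $r(w')=0$ and $p(\Phi w')=p(w')$, so (i) and (ii) also give

$$d(\Phi w)^2\le d(w)^2-\|r(w)\|^2.\tag{8}$$

It remains to bound the distance by the residual.

**Lemma 2.** (Error bound) *If $w$ is complementary and $x=x(w)$, then*

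$$\operatorname{dist}\big((x,y,z),\mathcal S^*\big)\le\theta\sqrt{\rho^{-2}+\|A_1\|^2+\|A_1x+z/\rho\|^2}\ \|r(w)\|.\tag{9}$$

As in the proof in [3], let $R_x$ and $R_z$ be the suprema of $\|x(w)\|$ and $\|z\|$ along the exact run $w=\Phi^kw^0$, $k\ge0$. They are finite because $x(\cdot)$ is affine and, by Lemma 1, the distance from this run to any fixed optimal state never increases. Define

$$\kappa=\theta\Big[\frac{R_z+1}{\rho}+(R_x+1)\|A_1\|\Big],\qquad\gamma=(1+\rho)\kappa,\qquad\gamma_0=\max\{1,\rho\}\,\kappa<\gamma,$$

and let $D_0=\operatorname{dist}(p(w^0),p(\mathcal W^*))$.

**Theorem 1.** (Linear convergence of Algorithm 1) *For every $k\ge0$,*

$$d(w^k)\le e^{-k/(2\gamma_0^2)}D_0+\sum_{j<k}\sqrt{2\rho\epsilon_j},\tag{10}$$

*and some $(x^*,y^*,z^*)\in\mathcal S^*$ satisfies*

$$\|z^k-z^*\|\le d(w^k),\qquad\rho\|y^k-y^*\|\le d(w^k),\qquad\rho\|x^{k+1}-x^*\|\le2d(w^k)+\sqrt{2\rho\epsilon_k}.$$

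*In particular, let $\epsilon>0$ and let $K\ge2\gamma^2\log(2D_0/\epsilon)$ be a positive integer. If $\epsilon_k\le\epsilon^2/(8\rho K^2)$ for all $k<K$, then $\|z^K-z^*\|\le\epsilon$ for some optimal dual solution $z^*$. The same holds with $\gamma_0$ in place of $\gamma$.*

**Remark 1.** The constants $\gamma$ and $D_0$ are those of [3]. There, $D_0$ is the distance from $p(w^0)$ to the set $G^*$ of fixed points of the exact iteration $p(w)\mapsto p(w)+r(w)$, with $w$ complementary. By Lemma 2, such a state has zero residual only if it is optimal. Hence $G^*=p(\mathcal W^*)$.

## 5 Accuracy of the Subproblem Solver

The tolerance in Theorem 1 is the one established in [3, equation (105)]. The overall complexity bound of [3] inserts this tolerance and $K$ into a known guarantee for coordinate descent, so that deduction is unchanged.

The printed statement of [3, Theorem 1] has the tolerance $\epsilon^2/(8K^2)$ instead. For $\rho\le1$ this is covered by Theorem 1. For $\rho>1$ some restriction on $\epsilon$ is necessary.

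To see this, take $m=n=1$, $n_b=0$, $A=1$, $b=c=0$ and $\rho=8$, and start from $y^0=0$, $z^0=(1;0)$. Then $\mathcal S^*=\{0\}$, $D_0=1$ and $F_{w^0}(x)=x+8x^2$. The choice $\epsilon=2e^{-1/(2\gamma^2)}$ gives $K=1$. The point $x^1=-1/16+\epsilon/8$ meets the tolerance $\epsilon^2/8$, yet $z_x^1=1/2+\epsilon>\epsilon$.

The next result, proved in Appendix D, shows that such failures occur only at coarse accuracy.

**Theorem 2.** (A tolerance without $\rho$) *Let $0<\epsilon\le\min\{1,D_0\}$, let $K\ge2\gamma^2\log(2D_0/\epsilon)$ be an integer, and suppose $\epsilon_k\le\epsilon^2/(8K^2)$ for all $k$. Then, for every $\rho>0$, some optimal dual solution $z^*$ satisfies $\|z^K-z^*\|\le\epsilon$.*

## 6 Conclusions

On an LP, an ADMM iteration consists of an orthogonal exchange followed by a split into positive and negative parts. The exchange preserves the squared error and the split cannot increase it. Together with Hoffman's bound, these two facts prove the theorem of Wang and Shroff, including its explicit constant and its allowance for inexact solves.

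## A Proof of Lemma 1

Let $\Delta$ denote the difference between a quantity at $w$ and at $w'$.

(i) Let $P$ be the orthogonal projector onto the range of $A_1$, and let $Q=I-P$. By (3), $Q(\Delta u+\Delta r)=0$ and $P(\Delta z+\Delta r)=0$. Therefore

$$-\Delta r=Q\Delta u+P\Delta z,\qquad\Delta u+\Delta z+\Delta r=P\Delta u+Q\Delta z.$$

By Pythagoras, the squared norms of these two vectors add up to $\|\Delta u\|^2+\|\Delta z\|^2$. By (5), the second vector is $p(\Phi w)-p(\Phi w')$.

(ii) Complementarity and the signs in (4) give $\Delta u^T\Delta z=-u^Tz'-u'^Tz\ge0$. Hence $\|\Delta u\|^2+\|\Delta z\|^2\le\|\Delta u+\Delta z\|^2$.

(iii) By (5), $p(w^{k+1})-p(\Phi w^k)=\rho A_1(x^{k+1}-x(w^k))$, so (ii) gives the first inequality. The second follows by expanding the quadratic (2) at its minimizer:

$$\frac\rho2\|A_1(x^{k+1}-x(w^k))\|^2=F_{w^k}(x^{k+1})-\min F_{w^k}\le\epsilon_k.\qquad\square$$

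## B Proof of Lemma 2

The triple $(x,y,z)$ satisfies (4). By (3), the first two expressions in (6) equal $r/\rho$ and $-A_1^Tr$. Substituting for $c$ and $\bar b$ from (3) and using $u^Tz=0$, the third equals

$$c^Tx+\bar b^Tz=-(z+r)^TA_1x+\Big(A_1x-\frac{u+r}\rho\Big)^Tz=-r^T\Big(A_1x+\frac z\rho\Big).$$

Now (7) and the Cauchy–Schwarz inequality give (9). $\square$

## C Proof of Theorem 1

Let $w=\Phi^kw^0$ be a state of the exact run. The coefficient of $\|r(w)\|$ in (9) is at most $\theta(1/\rho+\|A_1\|+R_x\|A_1\|+R_z/\rho)=\kappa$. Passing from triples to states multiplies distances by at most $\max\{1,\rho\}$, so $d(w)\le\gamma_0\|r(w)\|$. By (8),

$$d(\Phi w)^2\le(1-\gamma_0^{-2})\,d(w)^2\le e^{-1/\gamma_0^2}d(w)^2.\tag{11}$$

Lemma 1(ii) gives $d(w^0)\le D_0$, and hence $d(\Phi^kw^0)\le e^{-k/(2\gamma_0^2)}D_0$.

Since $\Phi$ does not increase distances, Lemma 1(iii) and induction on $k$ give

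$$\|w^k-\Phi^{k-i}w^i\|\le\sum_{j=i}^{k-1}\sqrt{2\rho\epsilon_j}\qquad(0\le i\le k).\tag{12}$$

The case $i=0$ and the triangle inequality prove (10).

Choose the optimal triple whose state is nearest to $w^k$. The bounds on $z^k$ and $y^k$ are immediate. By (3), $\rho A_1(x(w^k)-x^*)=u^k-u^*+r(w^k)$, which has norm at most $2d(w^k)$ by (8). The bound on $x^{k+1}$ follows from Lemma 1(iii) and $\|v\|\le\|A_1v\|$.

Finally, for the stated $K$ and $\epsilon_k$, each of the two terms on the right of (10) is at most $\epsilon/2$. $\square$

## D Proof of Theorem 2

By Theorem 1 we may assume $\rho>1$, so $\gamma_0=\rho\kappa$. We compare $w^K$ with the state obtained by making the last $N$ iterations exact. Put

$$\Lambda=\log\frac{2D_0}\epsilon\ge\log2,\qquad\delta=\frac{\sqrt\rho\,\epsilon}{2K},\qquad N=\lfloor4\rho\kappa^2\Lambda\rfloor.$$

Then $\sqrt{2\rho\epsilon_k}\le\delta$ and $K-N>2\gamma_0^2\Lambda$. Let $v^j=\Phi^jw^{K-N}$. By (10) and (12),

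$$d(v^0)\le\frac\epsilon2+K\delta\le\sqrt\rho\,\epsilon,\qquad\|w^K-v^N\|\le N\delta\le\frac{\rho^{3/2}}{(1+\rho)^2}\,\epsilon<\frac\epsilon3.\tag{13}$$

The last step holds because the fraction has maximum $3\sqrt3/16$, attained at $\rho=3$.

**Claim 1:** $\kappa\|r(v^N)\|<2\epsilon/3$.

Residuals do not increase along an exact run, as is known from [14]. Here this follows from (5) and parts (i) and (ii) of Lemma 1:

$$\|r(v^{j+1})\|=\|p(\Phi v^{j+1})-p(\Phi v^j)\|\le\|v^{j+1}-v^j\|\le\|r(v^j)\|.$$

Summing (8) over $v^0,\dots,v^N$ therefore gives $(N+1)\|r(v^N)\|^2\le d(v^0)^2\le\rho\epsilon^2$. Hence $\kappa\|r(v^N)\|\le\epsilon/(2\sqrt\Lambda)<2\epsilon/3$.

**Claim 2:** At $v^N$, the coefficient in (9) is at most $\kappa$.

Put $R=R_x\|A_1\|+R_z/\rho$. At any state with $\|A_1x(w)+z/\rho\|\le R+\sqrt{2/\rho}$, the triangle inequality and $\|A_1\|\ge1$ bound the coefficient by

$$\theta\Big(R+\sqrt{\rho^{-2}+\|A_1\|^2+2/\rho}\Big)\le\theta\big(R+\rho^{-1}+\|A_1\|\big)=\kappa.\tag{14}$$

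The vector $A_1x(w)+z/\rho$ equals $p(\Phi w)/\rho+\bar b$, so it is $(1/\rho)$-Lipschitz in $w$ by Lemma 1(i). Its norm at $\Phi^Kw^0$ is at most $R$. Moreover, (12) gives

$$\|v^N-\Phi^Kw^0\|\le\|w^{K-N}-\Phi^{K-N}w^0\|\le K\delta\le\sqrt\rho/2.$$

Thus (14) applies at $v^N$.

By the two claims and Lemma 2, the $z$-component of $v^N$ lies within $2\epsilon/3$ of an optimal dual solution. Adding the second estimate in (13) completes the proof. $\square$

**Remark 2.** One may instead read $R_x,R_z$ as bounds on the iterates $x^k,z^k$ of the inexact run. Both theorems then remain valid provided all $\epsilon_k\le1$, which is automatic in Theorem 2. Indeed, Lemma 1(iii) gives $\|A_1x(w^k)+z^k/\rho\|\le R+\sqrt{2/\rho}$, so (14) yields (11) at $w=w^k$. Hence $d(w^{k+1})\le e^{-1/(2\gamma_0^2)}d(w^k)+\sqrt{2\rho\epsilon_k}$, which implies (10). In Claim 2, use $\|p(\Phi v^N)-p(w^{K+1})\|\le(N+1)\delta\le K\delta$ together with $\|p(w^{K+1})/\rho+\bar b\|\le R$.
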